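# Optimal Value Functions of Integer Network Flows Have No Bounded Representation and No Semialgebraic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a network flow problem is known to be M♮-concave in the capacities of parallel arcs. We consider the converse problem of describing the functions that arise in this way, for networks with integer capacities and real weights. For every sufficiently large fixed $k$, we construct optimal value functions on $\{0,1\}^k$ whose smallest such network has arbitrarily many vertices. We also prove that the set of these functions is not semialgebraic. Hence no finite system of inequalities, in particular no exchange axiom, characterizes them. Likewise, the valuated gammoids on a large ground set do not form a finite polyhedral fan.

Keywords: network flow, discrete convexity, gross substitutes, valuated gammoid, mimicking network

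## 1 Introduction

Gale–Politof [6] found that the optimal value of a network flow problem is submodular in the capacities of parallel arcs. Murota–Shioura [14] explained this by the stronger property of M♮-concavity. That explanation does not exhaust the structure of network flows, since some M♮-concave functions come from no network [9, 15]. Two questions remain. Which further inequalities single out the optimal value functions? How large must a network be to produce a given one?

We show that, for integer capacities and a large fixed number of variables, neither question has a finite answer.

### 1.1 Networks with a Given Optimal Value Function

A *network* consists of a directed graph $(V,A)$, integer bounds $d\le c$ in $\mathbf Z^A$, real costs $\gamma\in\mathbf R^A$, integer supplies $b\in\mathbf Z^V$, and a set $T\subseteq V$ of *terminals*. Write $\partial\xi(v)$ for the net outflow of $\xi$ at $v$. The *optimal value function* is

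$$f(x)=\min\{\gamma^{\rm T}\xi \mid d\le\xi\le c,\ \partial\xi=b+x\}\qquad(x\in\mathbf Z^T),\tag{1.1}$$

where $x$ is extended by zero outside $T$. It is M-convex [13]. Let $\mathcal N_k$ be the set of these functions with $|T|=k$ and $\emptyset\ne\operatorname{dom}f\subseteq\{0,1\}^T$.

Without costs, the size of a network can be bounded in terms of $k$. Hagerup et al. [7] preserve the feasible flows between $k$ terminals with $2^{2^k}$ vertices. For disjoint paths between terminals, Kratsch–Wahlström [10] need only $O(k^3)$ vertices. Our first result is that no bound survives the introduction of costs.

**Theorem 1.1.** *There are constants $k_0$ and $K$ with the following property. For all $k\ge k_0$ and $m\ge1$ there is $f\in\mathcal N_k$ such that every network (with integer bounds and supplies) whose optimal value function is $f$ has at least $m$ vertices. For $k=k_0$, one can obtain $f$ from a unit-capacity network with at most $Km$ vertices and integer costs of absolute value at most $Km$.*

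A set of functions on $\{0,1\}^k$ is *semialgebraic* if, for each effective domain, the value vectors form a finite Boolean combination of solution sets of polynomial inequalities. By the Tarski–Seidenberg theorem, allowing quantifiers over real numbers gives the same notion. The M-convex functions form a semialgebraic set because of their exchange axiom.

**Theorem 1.2.** *For $k\ge k_0$, the set $\mathcal N_k$ is not semialgebraic.*

Unbounded size is known for exact sparsifiers of multicommodity flows (Krauthgamer–Mosenzon [11]) and of nonlinear resistor networks [16]. There the object to be preserved is a polytope of unbounded complexity or a function on a continuum. In Theorem 1.1 there is a single commodity, and only $2^k$ numbers have to be preserved.

### 1.2 Consequences for Substitutes and Valuated Gammoids

In the setting of [6, 14], let

$$F=\max\{w^{\rm T}\xi\mid\partial\xi=\mathbf 0,\ d\le\xi\le c\},$$

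with integer $c,d$ and real $w$. Let $P$ be a set of $k$ arcs with a common tail, and let $d_P=\mathbf 0$. Such arcs are parallel, so $F$ is M♮-concave in $c_P$ [14, Theorem 1.4]. Let $\mathcal V_k$ be the set of finite-valued functions $c_P\mapsto F$ on $\{0,1\}^P$ obtained in this way. These are gross substitutes valuations, and they include the endowed assignment valuations of Hatfield–Milgrom [8].

**Theorem 1.3.** *Let $k\ge k_0$.*
(i) *For every $m$, some function in $\mathcal V_k$ needs at least $m$ vertices in every circulation problem of the above form.*
(ii) *The set $\mathcal V_k$ is not semialgebraic.*

A *valuated gammoid* is a contraction of a transversal valuated matroid (see [4, 5, 9]). It is given by a weighted bipartite graph with sides $U$ and $E\cup W$. Its value at $X\subseteq E$ is the least weight of a perfect matching between $U$ and $X\cup W$.

For $W=\emptyset$, Fink–Olarte [4] characterized these functions by a condition on their initial matroids. Brouwer–Draisma–Frenk [2] showed that a related class of shortest-path functions is a finite polyhedral fan, by bounding the length of representations. Husić et al. [9] point out that the lack of a bound on $|W|$ obstructs counting arguments. We show that no such bound exists for valuated gammoids.

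**Corollary 1.4.** *Let $|E|\ge k_0$. The least size of $W$ needed to present a valuated gammoid on $E$ is unbounded. The valuated gammoids on $E$ do not form a semialgebraic set, and hence do not form a finite polyhedral fan.*

The constant $k_0$ is very large, and we do not optimize it. Integrality of the bounds is used in the proof, and we claim nothing about representations with fractional capacities.

The proof uses a long, almost periodic network made of boundedly many paths that cross each other. Suppose that another network has the same optimal value function and contains the crossings up to some point. Then it must contain the next crossing too, since otherwise some residual path would be too cheap. The basic tools are potentials and conformal decomposition; the latter is also the main tool of [14]. The network is defined in Section 2, and Section 3 contains the proofs.

## 2 Definitions of the Networks

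### 2.1 Flows and Potentials

All flows are integral. The *residual graph* of $\xi$ contains $a=(u,v)$ with cost $\gamma(a)$ if $\xi(a)<c(a)$. It contains $(v,u)$ with cost $-\gamma(a)$ if $\xi(a)>d(a)$. The *reduced cost* of $(u,v)$ for a potential $\pi$ is its cost plus $\pi(u)-\pi(v)$. We call $\pi$ *valid* for $\xi$ if all residual arcs have nonnegative reduced cost. We use three standard facts [1], in which $\chi_s$ is a unit vector.

**(F1)** A flow with a valid potential is optimal in (1.1) for its own $x$. Any $\pi\in\mathbf R^T$ extends to a potential that is valid for all optimal flows of all minimizers $x$ of $f(x)+\pi^{\rm T}x$.

**(F2)** The difference $\eta-\xi$ of two feasible flows is a conformal sum of unit cycles and unit paths between terminals. Adding any of them to $\xi$ keeps it feasible.

**(F3)** If $\xi$ is optimal for $x$, then the least cost of a residual walk from a terminal $s$ to a terminal $s'$ is $f(x+\chi_s-\chi_{s'})-f(x)$.

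### 2.2 Wires and Crossings

Put $L=10^6$. We first define an infinite graph as a union of two-way infinite oriented paths, called *wires*. Each wire has class 1, 2 or 3. Wires of class 2 are *middle* wires, and the others are *outer* wires. Throughout, $\sigma\in\{1,3\}$ and $\bar\sigma=4-\sigma$.

A *crossing of side $\sigma$* is an edge shared by a middle wire and a wire of class $\sigma$, which traverse it in opposite directions. Wires are otherwise disjoint. Two consecutive crossings on a wire are joined by a *link*, a path of two edges.

We start with the following wires, for both values of $\sigma$:

- middle wires $H_0$, $H_1^\sigma$, $H_2^\sigma$, and $J^\sigma_a$ ($a\in\mathbf Z/L\mathbf Z$);
- outer wires $R_0^\sigma$, $R^\sigma_{1,a}$ ($a\in\mathbf Z/25\mathbf Z$), and $R_2^\sigma$, of class $\sigma$.

For each *index* $n\in\mathbf Z$, the crossings of side $\sigma$ are listed below. The last column is used in Section 3.3.

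| crossing | outer wire | middle wire | $p$ | $q$ | $\theta$ | rank |
|---|---|---|---|---|---|---|
| $Q_0^\sigma(n)$ | $R_0^\sigma$ | $H_0$ | $(15+\sigma)/2$ | $0$ | $1$ | $n$ |
| $Z_0^\sigma(n)$ | $R^\sigma_{1,n}$ | $H_0$ | $(1+\sigma)/2$ | $0$ | $0$ | $n+1$ |
| $Q_1^\sigma(n)$ | $R^\sigma_{1,n}$ | $H_1^\sigma$ | $3$ | $400$ | $-3$ | $n+27$ |
| $Z_1^\sigma(n)$ | $R_2^\sigma$ | $H_1^\sigma$ | $5$ | $400$ | $-4$ | $n+29$ |
| $Q_2^\sigma(n)$ | $R_2^\sigma$ | $H_2^\sigma$ | $6$ | $400$ | $-5$ | $n+31$ |
| $X^\sigma(n)$, $n$ even | $R_0^\sigma$ | $H_1^{\bar\sigma}$ | $4$ | $-400$ | $2$ | $n-10$ |
| $X^\sigma(n)$, $n$ odd | $R_0^\sigma$ | $H_2^{\bar\sigma}$ | $7$ | $-400$ | $2$ | $n-4$ |
| $Y^\sigma(n)$ | $R_0^\sigma$ | $J^\sigma_n$ | $10$ | $-400,\ 0$ | $2$ | none |

Every vertex has two coordinates $t_1,t_3$, which depend on a small parameter $\delta$. At both ends of a crossing $\alpha$ of side $\sigma$ and index $n$, we put

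$$t_\sigma=\tau(\alpha):=10n+p+\theta\delta n,\qquad t_{\bar\sigma}=10n+p+q .$$

For $Y^\sigma(n)$ we use $q=-400$ at the end that the middle wire reaches first, and $q=0$ at the other end. The midpoint of a link gets the average of the coordinates of its ends. Values computed with $\delta=0$ are called *nominal*.

The wires visit their crossings in the following order:

- $H_0$: $\ Z_0^1(n),\ Z_0^3(n),\ Q_0^1(n),\ Q_0^3(n),\ Z_0^1(n+1),\dots$
- $H_1^\sigma$: $\ Q_1^\sigma(n),\ X^{\bar\sigma}(n+40)$ (if $n$ is even), $\ Z_1^\sigma(n),\ Q_1^\sigma(n+1),\dots$
- $H_2^\sigma$: $\ Q_2^\sigma(n),\ X^{\bar\sigma}(n+40)$ (if $n$ is odd), $\ Q_2^\sigma(n+1),\dots$
- $J_n^\sigma$: $\ Y^\sigma(n),\ Y^\sigma(n+L),\dots$
- $R_0^\sigma$: $\ X^\sigma(n),\ Q_0^\sigma(n),\ Y^\sigma(n),\ X^\sigma(n+1),\dots$
- $R_{1,n}^\sigma$: $\ Z_0^\sigma(n),\ Q_1^\sigma(n),\ Z_0^\sigma(n+25),\dots$
- $R_2^\sigma$: $\ Z_1^\sigma(n),\ Q_2^\sigma(n),\ Z_1^\sigma(n+1),\dots$

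The table gives the following property of the nominal coordinates.

**(M)** Along a link of a middle wire, $t_1$ and $t_3$ each increase by at least 1. Along a link of class $\sigma$, $t_\sigma$ and $t_1+t_3$ each increase by at least 1.

For example, from $Q_1^\sigma(n)$ to $Z_0^\sigma(n+25)$ the sum $t_1+t_3$ goes from $20n+406$ to at least $20n+502$.

The shift $n\mapsto n+L$ maps each wire to itself. The *incidence graph* is the finite multigraph whose vertices are the wires and whose edges are the crossings modulo this shift. Every finite multigraph has finite covers of arbitrarily large girth, because free groups are residually finite [12]. We replace the incidence graph by a finite cover of girth greater than $L$.

Thus each wire is replaced by finitely many copies, each with the same sequence of crossings and coordinates. The cover determines which copies share a crossing, and the shift still preserves each wire. From now on we use these wires and keep the old names. A name such as $Q_1^\sigma(n)$ determines a crossing once one of its wires is specified.

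### 2.3 The Finite Networks

Put $\pi_1=-t_1$, $\pi_2=0$ and $\pi_3=t_3$. Direct each link along its wire, and each crossing along its wire of smaller class. All arcs have bounds $0$ and $1$, and all supplies are zero. An arc $(u,v)$ on a wire of class $i$ has cost $\pi_i(v)-\pi_i(u)$. On a crossing, both wires give cost $0$.

Let $N\ge10L$ be a multiple of $L$, and let $0<\delta\le10^{-9}/N$. A *tile* is a crossing together with its four adjacent arcs. Let $D$ be the union of the tiles with index in $[0,N]$. Its terminals, the *outer terminals*, are its vertices of degree one. In $D$, each increase in (M) is within a factor $1\pm2\cdot10^{-8}$ of its nominal value.

We split $D$ into three parts:

- $D^-$ consists of the tiles with index at most $4L$;
- $D^+$ consists of the tiles with index at least $N-4L$;
- $C=C(N,\delta)$ consists of the remaining tiles.

The terminal set $T$ of $C$ consists of the vertices it shares with $D^-\cup D^+$. By periodicity, $T$ and the graphs of $D^\pm$ do not depend on $N$. We put $k_0=|T|$.

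Each vertex of $T$ meets one arc of $C$. Hence the optimal value function of $C$ has its domain in a fixed translate $B$ of $\{0,1\}^T$. A translation only changes the supplies, so we identify $B$ with $\{0,1\}^T$.

Let $S_i$ be the set of wires of class at most $i$, with $S_0=\emptyset$. For $S_{i-1}\subseteq S\subseteq S_i$, let $\xi^S$ be the flow in $D$ that sends one unit along each wire of $S$. It is feasible, and $\pi_i$ is valid for it, for the following reasons.

- Arcs of class $i$ have reduced cost zero.
- By (M), links of larger class have positive reduced cost, and they carry flow 0. Links of smaller class have negative reduced cost and carry flow 1.
- A crossing with no wire of class $i$ has flow 0 and reduced cost 0 or 400.

We write $x^S\in B$ for the boundary of the restriction of $\xi^S$ to $C$.

## 3 Proofs

We first bound the lengths of residual walks in $D$. These bounds depend only on the optimal value function of $C$. We then show that they force all crossings other than the $Y^\sigma(n)$, away from the two ends, to reappear when $C$ is replaced by another network.

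### 3.1 Basic Properties of Residual Walks

Let $i,j$ be classes with $|i-j|=1$. Write $t=t_\sigma$, where $\sigma$ is the odd one of $i,j$. Let $D_{ji}$ be the residual graph of $\xi^S$ for $S=S_{\min(i,j)}$, with the reduced costs for $\pi_i$ as *lengths*. If $j<i$, we also reverse all its arcs. For a wire $e$ of class $i$, define $D_{ji}^e$ in the same way from the symmetric difference $S\triangle\{e\}$. All lengths are nonnegative, and the following hold.

- In $D_{ji}$, wires of class $j$ are directed forward, and their length is the increase of $t$. Wires of class $i$ are directed backward and have length zero.
- If $j=2$, links of class $\bar\sigma$ are directed forward, and their length is the increase of $t_1+t_3$.
- $D_{ji}^e$ differs only in that $e$ is directed forward. Thus a wire of class $j$ is blocked at its crossings with $e$.

Let $\Gamma_{ji}$ be obtained from the infinite version of $D_{ji}$, with nominal lengths, by taking the quotient by the shift and contracting each wire of class $i$ to a vertex. We write $\operatorname{dist}$ for directed distance in $\Gamma_{ji}$.

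**Proposition 3.1.** *Between two vertices of $\Gamma_{ji}$ there is at most one non-backtracking undirected walk of length at most $10^5$.*

*Proof.* It suffices to show that every undirected cycle has length at least $L/2$. If the cycle contains all links of some wire, its length is at least $L$.

Otherwise, consider the contracted wires on the cycle and the other wires that have a link on it. Cut each of the latter open at a link not on the cycle. If the wires considered induced a forest in the incidence graph, their union would now be a forest, which is impossible. So more than $L$ of them form a cycle in the incidence graph. At least half of these are not of class $i$, and each of those contributes a link of length at least 1. □

A *route* is a directed walk in the infinite version of $D_{ji}$ that has nominal length at most $10^4$, consists of forward segments of wires not of class $i$, and begins and ends on wires of class $i$. Let $\alpha_0,\dots,\alpha_m$ be its crossings with wires of class $i$, including both ends.

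Shifting a route by $L$ changes the length of its part from $\alpha_0$ to $\alpha_l$ by $\kappa_l\delta L$, for an integer $\kappa_l$. If the route lies on one wire of class $j$, then $\kappa_l=\theta(\alpha_l)-\theta(\alpha_0)$.

Suppose that $\kappa_m=0$, so that the length $\ell(\rho)$ of the route $\rho$ is invariant under the shift. We call $\rho$ *steady* if all $\kappa_l\ge0$. We call it *critical at $\alpha_l$* if $\kappa_l$ is the only negative one among these numbers.

**Proposition 3.2.** *Let $y,z$ be wires of class $i$.*
(i) *A walk from $y$ to $z$ in $D_{ji}$ has length at least $\min\{\operatorname{dist}(y,z),10^5\}-1/100$.*
(ii) *If $\rho$ is a steady route from $y$ to $z$, then such a walk has length at least $\ell(\rho)$.*
(iii) *Let $\rho$ be a route from $y$ to $z$ that is critical at $\alpha_l$, and let $e$ be the wire of class $i$ through $\alpha_l$. Then a walk from $y$ to $z$ in $D^e_{ji}$ has length at least $\ell(\rho)+|\kappa_l|\delta L$.*

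*Proof.* Part (i) follows by projecting the walk to $\Gamma_{ji}$, since lengths are within a factor $1\pm2\cdot10^{-8}$ of nominal lengths.

For (ii) and (iii), we may assume that the walk has length at most $\ell(\rho)+1$. By Proposition 3.1 it has the same projection as $\rho$, and the wires of class $i$ through $\alpha_0,\dots,\alpha_m$ are distinct. So the walk consists of the parts of $\rho$ from $\alpha_{a-1}$ to $\alpha_a$, each shifted by some multiple $s_aL$, joined by walks inside wires of class $i$. Its length is

$$\ell(\rho)+\delta L\sum_{a=1}^m s_a(\kappa_a-\kappa_{a-1})=\ell(\rho)+\delta L\sum_{a=1}^{m-1}\kappa_a(s_a-s_{a+1}).$$

A wire of class $j$ enters a crossing at the end that is later on the wire of class $i$, and leaves from the earlier end. Hence $s_{a+1}\le s_a$ if the wire of class $i$ is directed backward, and $s_{a+1}\ge s_a+1$ if it is directed forward. Both bounds follow. □

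### 3.2 Wires in an Arbitrary Representation

For a real $\nu$ with $10L\le\nu\le10^{-9}/\delta$, let $D^+(\nu)$ be $D^+$ with $n$ replaced by $n+\nu-N$ in the formulas for the coordinates. For a network $C'$ with terminal set $T$, put

$$D'=D^-\cup C'\cup D^+(\nu).$$

The optimal value function $\varphi$ of $D'$ on the outer terminals depends only on $\nu$, $\delta$ and the optimal value function $f$ of $C'$. Indeed, it is a minimum, over the finitely many flows on $D^-\cup D^+(\nu)$, of their cost plus a value of $f$. This formula defines $\varphi$ for any $f$ with $\emptyset\neq\operatorname{dom}f\subseteq B$.

We call $(f,\nu,\delta)$ *admissible* if $\delta>0$, $10L\le\nu\le10^{-9}/\delta$, and the following two conditions hold.

**(A1)** For $S_{i-1}\subseteq S\subseteq S_i$, the vector $x^S$ minimizes $f(x)+\sum_{v\in T}\pi_i(v)x(v)$.

**(A2)** The bounds of Proposition 3.2 hold for walks between outer terminals, when their least costs are expressed by (F3) as differences of values of $\varphi$.

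There are finitely many routes up to shift, so admissibility is a semialgebraic condition on $(f,\nu,\delta)$. It is preserved if $f$ is increased at points other than the $x^S$. If $f$ is the optimal value function of $C(N,\delta)$, then $(f,N,\delta)$ is admissible.

Until the end of Section 3.3, we fix a network $C'$ whose optimal value function $f$ makes $(f,\nu,\delta)$ admissible. We extend $\pi_1,\pi_2,\pi_3$ to $C'$ by (F1). On all of $D'$ we put $t_1=\pi_2-\pi_1$ and $t_3=\pi_3-\pi_2$.

**Proposition 3.3.** *There is a flow $\eta^\emptyset$ in $D'$ and, for each wire $y$, a family of paths between the outer terminals of $y$, such that the following hold.*
(i) *For $S_{i-1}\subseteq S\subseteq S_i$, adding the paths of the wires in $S$ to $\eta^\emptyset$ gives a feasible flow $\eta^S$. It agrees with $\xi^S$ outside $C'$, and $\pi_i$ is valid for it.*
(ii) *Paths of different wires of the same class are vertex-disjoint.*
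(iii) *The coordinate $t_\sigma$ is nondecreasing along the paths of classes $\sigma$ and 2.*
(iv) *Each wire has one path, its main path, along which the coordinates in* (iii) *run through the interval $[10L,10(\nu-L)]$. On its other paths they avoid this interval.*

*Proof.* Let $\eta^\emptyset$ be $\xi^\emptyset$ outside $C'$ and an optimal flow for $x^\emptyset$ inside. Suppose that $\eta^{S_{i-1}}$ has been defined. Choose a flow $\eta$ in the same way for $S_i$, and decompose $\eta-\eta^{S_{i-1}}$ by (F2).

By (A1), $\pi_i$ is valid for both flows. So the arcs of the decomposition have reduced cost zero for $\pi_i$. If $i>1$, then $\pi_{i-1}$ is valid for $\eta^{S_{i-1}}$. If $i<3$, then $\pi_{i+1}$ is valid for $\eta$. This gives the monotonicity in (iii), for both paths and cycles.

By (M), a cycle of the decomposition therefore contains no arc of a link outside $C'$, and so lies in $C'$. We discard these cycles, which have cost zero.

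Suppose that a path, or a walk that switches between two intersecting paths, leads from a terminal of $y$ to a terminal of $z\ne y$. Its reverse has length zero in the analogue of $D_{ji}$ for $D'$, where we take $j=i+1$ for $i<3$ and $j=2$ for $i=3$. Since $\operatorname{dist}(z,y)\ge1$, this contradicts (A2). So each path belongs to one wire, and (i) and (ii) follow.

At an outer terminal of $D^-$, both coordinates are less than $10L$. At an outer terminal of $D^+(\nu)$, both exceed $10(\nu-L)$. For each wire, one more path starts than ends at terminals of the first kind. By (iii), no path leads from the second kind to the first. This proves (iv). □

In $D'$ we identify a wire with the union of its paths. A *segment* always means a forward segment of a main path. We define $D'_{ji}$ and $D'^e_{ji}$ from the flows $\eta^S$.

A walk between two backward wires of class $i$ extends along these wires, at length zero, to a walk between outer terminals. Hence (A2) gives the following.

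> *Proposition 3.2 holds for all walks in $D'_{ji}$ and $D'^e_{ji}$.*

We apply this to walks made of segments of class $j$. If $j=2$, we also allow segments of class $\bar\sigma$ that share no arc with a middle wire. Such a walk lies in $D'_{ji}$, and its length is computed from the coordinates as in Section 3.1. It also lies in $D'^e_{ji}$ if it shares no arc with $e$.

### 3.3 Proof That the Crossings Are Forced

Let $\alpha$ be a crossing of side $\sigma$ in the infinite graph of Section 2.2, which we call the *model*. Let $K(\alpha)$ be the set of common vertices $v$ of the main paths of its two wires such that $|t_\sigma(v)-\tau(\alpha)|\le1/4$.

We say that $\alpha$ is *realized* if $K(\alpha)\neq\emptyset$ and $t_\sigma=\tau(\alpha)$ on $K(\alpha)$. For a crossing $X^{\bar\sigma}(n+40)$ on a wire $H_g^\sigma$, we require in addition:

$$K(X^{\bar\sigma}(n+40))\text{ lies after a vertex of }K(Q_g^\sigma(n))\text{ and before a vertex of }K(Q_g^\sigma(n+1))\tag{3.1}$$

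on that wire.

For realized crossings on a common wire, $\alpha\prec\beta$ means that all of $K(\alpha)$ precedes all of $K(\beta)$. By Proposition 3.3 (iii), crossings of the same side are ordered as in the model. For crossings of different sides, the order has to be proved.

All crossings considered below have rank in $[3L/2,\nu-2L]$. So their values $\tau$ lie well inside the interval of Proposition 3.3 (iv).

**Proposition 3.4.** *Let $\alpha,\beta$ be realized crossings that are consecutive on an outer wire $r$. Let $u$ be the last vertex of $K(\alpha)$ on $r$, and let $v$ be the first vertex of $K(\beta)$. Then the segment of $r$ from $u$ to $v$ shares no arc with a middle wire.*

*Proof.* Let $r$ have class $\sigma$, and let $y,z$ be the middle wires of $\alpha,\beta$. The segment is a walk in $D'_{\sigma2}$ of length $\tau(\beta)-\tau(\alpha)<300$.

Suppose that a vertex $v'$ of the segment lies on a middle wire $h$. Apply Proposition 3.2 (i) to the parts before and after $v'$. We get a walk in $\Gamma_{\sigma2}$ from $y$ through $h$ to $z$ of length at most 301. By Proposition 3.1 it is the link from $\alpha$ to $\beta$, so $h\in\{y,z\}$.

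If $h=y$, then $\tau(\beta)-t_\sigma(v')\ge\operatorname{dist}(y,z)-1/100$. Hence $v'\in K(\alpha)$, and so $v'=u$. Similarly, $h=z$ implies $v'=v$. Since $y$ and $z$ are disjoint, no arc of the segment has both ends on one middle wire. □

The next walks carry information from one middle wire to another. The *entry* of a crossing $Q$ in the model starts at a crossing $\beta'$, follows a middle wire to $\beta$, and then follows one outer link to $Q$. The *exit* of $Q$ follows one outer link to $\zeta$, and then a middle wire to $\zeta'$. They are defined in the following cases.

| $Q$ | $\beta'$ | $\beta$ | $\zeta$ | $\zeta'$ |
|---|---|---|---|---|
| $Q_0^\sigma(n)$ | $Q_g^{\bar\sigma}(n-41)$ | $X^\sigma(n)$ | – | – |
| $Q_1^\sigma(n)$ | $Z_0^{\bar\sigma}(n-1)$ | $Z_0^\sigma(n)$ | $Z_0^\sigma(n+25)$ | $Z_0^{\bar\sigma}(n+26)$ |
| $Q_2^\sigma(n)$, $n$ even | $X^{\bar\sigma}(n+38)$ | $Z_1^\sigma(n)$ | – | – |
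| $Q_2^\sigma(n)$, $n$ odd | – | – | $Z_1^\sigma(n+1)$ | $X^{\bar\sigma}(n+43)$ |

In the first row, $H_g^{\bar\sigma}$ is the middle wire of $X^\sigma(n)$. Entries and exits are walks in $D_{2\bar\sigma}$ of length less than 1000.

Suppose that $\beta',\beta,Q$ are realized and $\beta'\prec\beta$. Then the entry has a *copy* in $D'$. The copy follows the middle wire from $K(\beta')$ to the vertex of $K(\beta)$ that is last on the outer wire. It then follows the outer wire to its first vertex $u(Q)$ in $K(Q)$. By Proposition 3.4, this is a walk in $D'_{2\bar\sigma}$. If we continue it along the middle wire of $Q$ to a vertex $v$, its length is

$$t_{\bar\sigma}(v)-\tau(\beta')+\tau(Q)-\tau(\beta).\tag{3.2}$$

Likewise, if $Q,\zeta,\zeta'$ are realized and $\zeta\prec\zeta'$, then the exit has a copy. It starts at the vertex $u'(Q)$ of $K(Q)$ that is last on the outer wire. If we precede it by a segment of the middle wire of $Q$ starting at $v$, its length is

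$$\tau(\zeta')-t_{\bar\sigma}(v)+\tau(\zeta)-\tau(Q).\tag{3.3}$$

The same formulas hold in the model.

**Proposition 3.5.** *Let $Q$ have side $\sigma$. Let $\mu$ be a crossing of side $\bar\sigma$ on the middle wire of $Q$, at most ten links away from $Q$ in the model, and let $e$ be the outer wire of $\mu$.*
(i) *If $\mu$ precedes $Q$ in the model and $Q$ has an entry, then every walk in $D'_{2\bar\sigma}$ from the outer wire of $\beta'$ to $e$ is longer than $10^4$.*
(ii) *If $\mu$ follows $Q$ in the model and $Q$ has an exit, then every walk in $D'_{2\bar\sigma}$ from $e$ to the outer wire of $\zeta'$ is longer than $10^4$.*

*Proof.* For (i), follow the entry in $\Gamma_{2\bar\sigma}$ and then go backward along the middle wire to $\mu$. This is a non-backtracking walk of length less than $10^5$ that is not directed. By Proposition 3.1, the directed distance between its ends exceeds $10^5$. Now apply Proposition 3.2 (i).

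For (ii), go backward from $\mu$ to $Q$ and then follow the exit. □

We can now prove the main step.

**Proposition 3.6.** *Every crossing with rank in $[3L/2,\nu-2L]$ is realized.*

*Proof.* We use induction on the rank. Suppose first that the rank is at most $3L$. In $D$, both wires run inside $D^-$ from an outer terminal to beyond the crossing. By Proposition 3.3 (i), the paths starting at these terminals in $D'$ follow the same arcs, and they are the main paths. So the crossing is realized.

Now let $\alpha$ have rank greater than $3L$, and assume the statement for smaller ranks.

**Claim 1:** An entry or exit has a copy if its three crossings have ranks at least $2L-100$ and smaller than the rank of $\alpha$.

[Proof of Claim] We need the relations $\beta'\prec\beta$ and $\zeta\prec\zeta'$. For $Q_0$ and $Q_2$ they follow from (3.1) and Proposition 3.3 (iii).

For $Q_1$, both relations have the form $Z_0^{\bar\sigma}(n)\prec Z_0^\sigma(n+1)$ for some $\sigma$ and $n$. Consider $Q=Q_0^\sigma(n)$ on the same middle wire. The crossings of its entry have ranks in $[n-14,n]$, so they are realized and the entry has a copy.

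Suppose that a vertex $v\in K(Z_0^{\bar\sigma}(n))$ lies at or after $u(Q)$. Continuing the copy to $v$ gives a walk of length less than 1000 by (3.2). This contradicts Proposition 3.5 (i). So $K(Z_0^{\bar\sigma}(n))$ precedes $u(Q)$. By monotonicity of $t_\sigma$, the vertex $u(Q)$ precedes $K(Z_0^\sigma(n+1))$. [End of Claim]

We next choose one wire $h$ of $\alpha$ and call the other one $e$. Let $j$ and $i$ be their classes. We also choose a route $\rho$ that passes $\alpha$ along $h$ and is critical at $\alpha$, together with a copy $\omega$ of $\rho$ in $D'_{ji}$.

*Case 1: $\alpha$ is not of type $X$.* Let $\rho$ be the part of $h$ between the two crossings below, which have the same side as $\alpha$.

| $\alpha$ | $h$ | ends of $\rho$ | $\kappa$ at $\alpha$ |
|---|---|---|---|
| $Q_0(n)$ | $R_0$ | $X(n),\ X(n+1)$ | $-1$ |
| $Z_0(n)$ | $H_0$ | $Q_0(n-1),\ Q_0(n)$ | $-1$ |
| $Q_1(n)$ | $R_{1,n}$ | $Z_0(n),\ Z_0(n+25)$ | $-3$ |
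| $Z_1(n)$ | $H_1$ | $Q_1(n),\ Q_1(n+1)$ | $-1$ |
| $Q_2(n)$ | $R_2$ | $Z_1(n),\ Z_1(n+1)$ | $-1$ |

The two ends have equal $\theta$. The only further crossing of $\rho$ with class $i$ is $Y(n)$ in the first row, and there $\kappa=0$. So $\rho$ is critical at $\alpha$. Both ends have smaller rank than $\alpha$. Let $\omega$ be a segment of $h$ between their sets $K$.

*Case 2: $\alpha=X^{\bar\sigma}(n+40)$.* Let $h=H_g^\sigma$ be its middle wire, and abbreviate $Q_g^\sigma(\cdot)$ on $h$ to $Q(\cdot)$. Let $\rho$ consist of the entry of $Q(n-1)$, the part of $h$ from there to $Q(n+2)$, and the exit of $Q(n+2)$.

The only crossing of side $\bar\sigma$ on this part of $h$ is $\alpha$. By (3.2), the value of $\kappa$ at $\alpha$ is $2-0-3-0=-1$ for $g=1$, and $2-2-5+4=-1$ for $g=2$. The contributions of the two outer links to $\kappa$ cancel. Hence on the first and last middle wires we have $\kappa=\theta-\theta(\beta')\in\{0,1\}$, with $\kappa=0$ at the end. So $\rho$ is critical at $\alpha$.

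We use the entries of $Q(n-1)$ and $Q(n+1)$, and the exits of $Q(n)$ and $Q(n+2)$.

- For $g=1$, their crossings have rank at most $n+29$, and $\alpha$ has rank $n+30$.
- For $g=2$, their crossings have rank at most $n+35$, and $\alpha$ has rank $n+36$.

So all four have copies by Claim 1. Let $\omega$ consist of the copy of the entry of $Q(n-1)$, the segment of $h$ from $u(Q(n-1))$ to $u'(Q(n+2))$, and the copy of the exit of $Q(n+2)$.

**Claim 2:** In Case 2, every visit of $\omega$ to $e$, and every vertex of $K(\alpha)$, lies on $h$ strictly between $u'(Q(n))$ and $u(Q(n+1))$.

[Proof of Claim] Suppose that $\omega$ visits $e$ at or after $u(Q(n+1))$. Take the copy of the entry of $Q(n+1)$ and continue it along $\omega$ to the end. By (3.2) and (3.3), this walk has length less than $10^4$. Its initial part up to $e$ contradicts Proposition 3.5 (i).

If a vertex of $K(\alpha)$ lies at or after $u(Q(n+1))$ on $h$, continue the same copy along $h$ to that vertex. Then (3.2) gives the same contradiction.

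Vertices at or before $u'(Q(n))$ are excluded in the same way, using the exit of $Q(n)$ and Proposition 3.5 (ii). [End of Claim]

In particular, (3.1) holds for $\alpha$ in Case 2.

The rest of the proof is common to both cases. The walk $\omega$ joins the same wires $y,z$ as $\rho$ and has length $\ell(\rho)$. Its segment on $h$ contains $K(\alpha)$ and all its visits to $e$. Let $\ell_1$ be the length of $\rho$ up to $\alpha$. At a vertex $v$ of this segment, the length of $\omega$ up to $v$ is

$$\ell_1+t(v)-\tau(\alpha).\tag{3.4}$$

*The wires meet.* If $\omega$ avoided $e$, it would be a walk in $D'^e_{ji}$ of length $\ell(\rho)$. This contradicts Proposition 3.2 (iii).

Let $v$ be any visit of $\omega$ to $e$. By Proposition 3.1, $\operatorname{dist}(y,e)$ and $\operatorname{dist}(e,z)$ are the nominal lengths of the two parts of $\rho$. Apply Proposition 3.2 (i) to the parts of $\omega$ before and after $v$. With (3.4), this gives $|t(v)-\tau(\alpha)|\le1/50$. In particular, $v$ is on the main path of $e$. So the visits of $\omega$ to $e$ form exactly the set $K(\alpha)$, which is nonempty.

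*Lower bound.* Let $\alpha^-$ be the preceding crossing of the same type and side on $h$. It is realized. The part of $h$ from $\alpha^-$ to $\alpha$ is a steady route, since every crossing with class $i$ in between has a larger $\theta$. For $v\in K(\alpha)$, Proposition 3.2 (ii) gives

$$t(v)-\tau(\alpha^-)\ge\tau(\alpha)-\tau(\alpha^-).$$

Thus $t\ge\tau(\alpha)$ on $K(\alpha)$.

*Upper bound.* Let $\alpha^\circ$ and $\rho^\circ$ be the shifts of $\alpha$ and $\rho$ by $-L$. They involve the same wires, and $\alpha^\circ$ is realized. The construction above also applies to $\alpha^\circ$. It gives a copy $\omega^\circ$ of $\rho^\circ$ whose visits to $e$ form $K(\alpha^\circ)$.

Let $\kappa<0$ be the value of $\rho$ at $\alpha$. By (3.4), the part of $\omega^\circ$ up to its first visit $v^\circ$ to $e$ has length $\ell_1+|\kappa|\delta L$. Let $v$ be the last visit of $\omega$ to $e$. Since $t(v^\circ)<t(v)$, the vertex $v^\circ$ precedes $v$ on $e$.

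Follow $\omega^\circ$ to $v^\circ$, then $e$ forward to $v$, and then $\omega$ to its end. This is a walk from $y$ to $z$ in $D'^e_{ji}$ of length

$$\ell(\rho)+|\kappa|\delta L+\tau(\alpha)-t(v).$$

Proposition 3.2 (iii) gives $t(v)\le\tau(\alpha)$. Since $t$ is nondecreasing on $h$, we have $t\le\tau(\alpha)$ on all of $K(\alpha)$. Hence $\alpha$ is realized. □

**Proposition 3.7.** *The number $\nu$ is a multiple of $L$, and $C'$ has at least $\nu-K_0$ vertices, where $K_0$ is an absolute constant.*

*Proof.* For each integer $n$ with $3L\le n\le\nu-2L-1$, Proposition 3.6 gives a vertex in a set $K(Z_0^1(n))$. This vertex has $t_1=10n+1$, so different $n$ give different vertices. Since $D^-\cup D^+(\nu)$ has constant size, the second assertion follows.

Now take such an $n$ with $n\ge\nu-3L$, and a vertex $v\in K(Z_0^1(n))$. The main paths of the two wires end with their long final pieces in $D^+(\nu)$. These pieces cover all values $t_1\ge10(\nu-3L)$ on the paths. So $v$ is an end of a crossing of the two wires in $D^+(\nu)$.

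The incidence graph has no parallel edges. Hence this crossing is $Z_0^1(n')$ with $n'\equiv n\pmod L$. Comparing the values of $t_1$ gives $n=n'+\nu-N$. Therefore $L$ divides $\nu$. □

### 3.4 Proof of Theorems 1.1 and 1.2

It suffices to treat $k=k_0$. Indeed, the functions in $\mathcal N_k$ whose domain forces the last $k-k_0$ variables to be zero are exactly those of $\mathcal N_{k_0}$.

For Theorem 1.1, let $N$ be the least multiple of $L$ with $N\ge\max\{10L,m+K_0\}$, and put $\delta=10^{-9}/N$. Let $f$ be the optimal value function of $C(N,\delta)$. Then $(f,N,\delta)$ is admissible. By Proposition 3.7, every network for $f$ has at least $m$ vertices.

The network $C(N,\delta)$ has $O(m)$ vertices. Its costs are bounded by a constant and are multiples of $\delta/2$. Multiplying them by $2/\delta$ gives integer costs of size $O(m)$, and does not affect the lower bound.

For Theorem 1.2, suppose that $\mathcal N_{k_0}$ is semialgebraic. By the Tarski–Seidenberg theorem, so is

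$$\Sigma=\{(\delta,\nu)\mid (f,\nu,\delta)\text{ is admissible for some }f\in\mathcal N_{k_0}\}.$$

Proposition 3.7 and the networks $C(N,\delta)$ show that the fiber of $\Sigma$ over $\delta>0$ is exactly

$$L\mathbf Z\cap[10L,\ 10^{-9}/\delta].$$

These fibers are finite, and their sizes are unbounded as $\delta\to0$. But the finite fibers of a semialgebraic subset of $\mathbf R^2$ have bounded size [3, Chapter 3]. This is a contradiction. □

### 3.5 Proof of Theorem 1.3 and Corollary 1.4

Again we may take $k=k_0$, since extra arcs of $P$ can lead to dead ends or be given capacity zero. Identify $P$ with $T$. Let $r$ be the common coordinate sum of the vectors $x^S\in\{0,1\}^T$.

For $F\in\mathcal V_{k_0}$, put $f_F=-F$ on the vectors of $\{0,1\}^T$ with sum $r$, and $f_F=+\infty$ elsewhere. Call $(F,\nu,\delta)$ *good* if $(f_F,\nu,\delta)$ is admissible and $F(x^S)>F(x)$ for all $S$ and all $x\le x^S$ with $x\ne x^S$. This is a semialgebraic condition on the triple.

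*Good triples exist for every $N$ and $\delta$ as in Section 2.3.* Let $f$ be the optimal value function of $C(N,\delta)$, with supplies $b$ chosen so that $\operatorname{dom}f\subseteq\{0,1\}^T$. Put $w=-\gamma$ and add a root $o$ with the following arcs:

- for each vertex $v$, an arc $(o,v)$ of weight zero with both bounds equal to $b(v)$;
- for each $v\in T$, an arc $(o,v)$ of weight zero, which belongs to $P$;
- for each $v\in T$, an arc $(o,v)$ of weight $-\Lambda$ with bounds $0$ and $1$.

Writing vectors as sets, we obtain

$$F(X)=\max_{X'}\{-f(X')-\Lambda|X'\setminus X|\}.$$

For large $\Lambda$, this equals $-f$ on $\operatorname{dom}f$. At all other sets of size at most $r$, it tends to $-\infty$ as $\Lambda$ grows. So $(F,N,\delta)$ is good for large $\Lambda$.

*Good triples satisfy the conclusion of Proposition 3.7.* Let $(F,\nu,\delta)$ be good, and take any circulation problem for $F$, with common tail $o$. Replace each arc $(o,v)$ of $P$ by an arc from a new terminal to $v$, with the same weight and bounds $0$ and $1$. Put $b(o)=-r$ and $\gamma=-w$.

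The resulting optimal value function $f'$ satisfies $f'\ge f_F$. Equality holds at each $x^S$, because the strict inequalities force an integral optimal circulation for $c_P=x^S$ to saturate $P$. So $(f',\nu,\delta)$ is admissible. Hence $L$ divides $\nu$, and the circulation problem has at least $\nu-K_0-k_0$ vertices.

Theorem 1.3 now follows as in Section 3.4.

For Corollary 1.4, we show that the valuated gammoids on $k$ elements are exactly the functions in $\mathcal N_k$. Given a bipartite presentation, direct its edges toward $U$, with bounds $0$ and $1$. Put $b=1$ on $W$ and $b=-1$ on $U$. Join a new terminal to each element of $E$ by a unit arc. This network has the same function and at most $2|W|+3k$ vertices.

For the converse we use the standard reduction to an assignment problem. By changing supplies and splitting arcs, assume that all bounds are $0$ and $1$. This changes $f$ by a constant, which a separate forced edge can restore. Add a loop of cost zero at each vertex.

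Let $U$ be the set of arcs. Replace each vertex $v$ by $b(v)+\operatorname{indeg}(v)\ge0$ copies in $W$, and by one more copy in $E$ if $v\in T$. Join $a=(u,v)$ to the copies of $u$ with weight $\gamma(a)$, and to the copies of $v$ with weight zero. Matching $a$ to a copy of $u$ corresponds to $\xi(a)=1$. Under this correspondence, perfect matchings give exactly the flows in (1.1), with the same cost.

Corollary 1.4 now follows from Theorems 1.1 and 1.2. □
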